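# Efficient Estimation of General Treatment Effects under Mixed Smoothness: Sharp Thresholds for the Number of Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, Ma and Zhang showed that weighting by a neural network propensity score estimates average, quantile and other treatment effects efficiently under mixed smoothness, provided the number of confounders is $p=o(\sqrt{\log n})$. We determine how large $p$ can be. When the nuisance functions have bounded mixed first derivatives and the covariate distribution is unrestricted, the minimax rate is $\min\{1,n^{-1/2}+2^p/n\}$ up to logarithmic factors. Efficient estimation is possible up to $p=\frac12\log_2n+O(\log\log n)$ and no further. For the smoother classes of those authors, the critical value of $p/\log n$ lies between $0.721$ and $0.802$, and we identify it exactly for their class with mixed second derivatives. The upper bounds are attained by a weighting estimator that fits no outcome model.

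## 1 Introduction

Unconfoundedness becomes more credible as covariates are added, while nonparametric adjustment for them becomes harder. It is therefore useful to know how many confounders a sample of size $n$ can support. Chen, Liu, Ma and Zhang (2024), henceforth CLMZ, study this question for multi-valued treatment effects defined by a convex loss. Their main result, Theorem 3, gives the efficient root-$n$ expansion of an inverse probability weighting (IPW) estimator with a neural network propensity score. Its restriction on the dimension becomes explicit when the propensity log-odds lies in a mixed smoothness ball $\mathcal W_p^{m,1+\epsilon}$. They then require $p=o(\sqrt{\log n})$ (their Assumption 3′), and they give no converse.

In this paper we raise the admissible dimension to order $\log n$ and prove matching lower bounds. Suppose the log-odds and the conditional mean of the loss derivative lie in a fixed multiple of one of the balls below. The critical values of $p/\log n$ are as follows.

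| Ball | Efficient estimation below | No root-$n$ estimator above |
|---|---|---|
| $\mathcal W_p^1$ (mixed first derivatives) | $1/(2\log2)$ | $1/(2\log2)$ |
| $\mathcal W_p^{m,2}$, any $m$ | $1/(2\log\kappa_*)$ | $1/(2\log\kappa_*)$ |
| $\mathcal W_p^{m,1+\epsilon}$, any $m$, $0<\epsilon<1$ | $0.721$ | $0.802$ |

The first ball contains the others, and $\kappa_*\in[1.866,2]$ is the value of a one-dimensional extremal problem. The order $\log n$ remains optimal when the covariates are known to be uniform. We also replace the high-level projection condition of CLMZ (their Assumption 5) by an explicit approximation condition. In their range of $p$, Hölder continuity of any positive order suffices for it.

Our estimator starts from a pilot propensity score and corrects the weights in one pass through the data. Near the threshold we use a pilot rate of only $o_P(n^{-1/8})$. By comparison, CLMZ need $o_P(n^{-1/4})$. The same rate is needed to make the remainders of Chernozhukov et al. (2018) and Gu (2026) negligible when both nuisance functions are equally hard to learn. Higher-order influence functions go below this rate in fixed dimension under conditions on the covariate distribution (Robins et al., 2008; Liu et al., 2017).

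Several earlier ideas enter the argument. The correction is a sequential form of kernel balancing (Wong and Chan, 2018; Hirshberg and Wager, 2021). It is a kernel stochastic gradient recursion (Dieuleveut and Bach, 2016), with feedback resembling the self-balancing walk of Alweiss, Liu and Sawhney (2021). The closest lower bound is that of Zeng et al. (2024), who obtain the rate $n^{-1/2}+N/n$, up to logarithms, for a confounder with $N$ categories. We adapt their use of moment matching; see also Wu and Yang (2016). In their terms, our result says that $p$ continuous confounders with bounded mixed derivatives are as hard as $p$ unrestricted binary ones.

Jiang et al. (2026) weaken the mixed smoothness needed for network approximation and treat continuous treatments. Dimension dependence in deterministic approximation is studied by Novak and Woźniakowski (2009) and Kühn, Sickel and Ullrich (2015). To our knowledge, the thresholds above have not been determined before.

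Section 2 measures the size of the mixed smoothness balls. Section 3 defines the estimator, Section 4 states the upper and lower bounds, and Section 5 gives confidence intervals. Section 6 concludes. Proofs are in the Appendix.

## 2 Approximation and interpolation under mixed smoothness

### 2.1 The mixed smoothness balls

Let $\mathcal X=[0,1]^p$, and write $\partial_S=\prod_{j\in S}\partial_{x_j}$ for $S\subseteq\{1,\dots,p\}$. The ball $\mathcal W_p^1$ consists of the continuous functions whose weak derivatives satisfy $\|\partial_Sf\|_\infty\le1$ for every $S$, including $S=\emptyset$.

Fix an integer $m\ge0$ and $\epsilon\in(0,1]$. The ball $\mathcal W_p^{m,1+\epsilon}$ consists of the $f$ for which the derivatives below are continuous and
$$
\Big|\Big(\prod_{j\in U}\Delta_{x_j}^{\delta_j}\Big)\partial_SD^\alpha f\Big|\le\prod_{j\in U}\delta_j^\epsilon
\qquad\text{for all }U\subseteq S,\ |\alpha|_1\le m. \tag{2.1}
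$$
Here $\Delta_{x_j}^{\delta}$ is a difference of step $\delta$ in coordinate $j$, taken inside $\mathcal X$.

We write $\mathcal W$ for any one of these balls and $\|\cdot\|_{\mathcal W}$ for its norm. Each is convex and symmetric, contains the constant $1$, lies in $\mathcal W_p^1$, and contains the corresponding ball in fewer variables.

**Remark 1.** CLMZ display their mixed conditions only for $S=\{1,\dots,p\}$. Those conditions are vacuous for a function that ignores one coordinate, so a convention is needed. We use the customary one, which imposes them on all subsets. The Fourier calculation in CLMZ instead treats $f$ as zero outside the cube. A function satisfying their conditions after extension by zero lies in $\mathcal W_p^1$, by integration from the boundary. Our upper bounds for $\mathcal W_p^1$ therefore cover that reading too. Our lower bounds refer to the definitions above.

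### 2.2 The size of the balls

Put $\kappa_0=1+\sqrt3/2$ and
$$
\kappa_*=\sup\Big\{\sum_j\|f_j\|_\infty^2:\ \sum_jf_j^{(l)}(x)^2\le1\text{ for }l=0,1,2,\ x\in[0,1]\Big\}, \tag{2.2}
$$
where the supremum is over finite families of polynomials on $[0,1]$. We attach two constants to each ball:

- $\kappa=\kappa_*$ for $\mathcal W_p^{m,2}$, and $\kappa=2$ otherwise;
- $\underline\kappa=2$ for $\mathcal W_p^1$, and $\underline\kappa=\kappa_0$ otherwise.

We say that $\mathcal W$ *interpolates $N$ points at level $\delta$* if there are $N$ distinct points at which its members attain every vector in $[-\delta,\delta]^N$. Throughout, $c$ and $C$ denote positive constants independent of $n$ and $p$.

**Theorem 1.**

(i) *There is a measurable map $\phi:\mathcal X\to\ell_2$ with $|\phi(x)|^2\le\kappa^p$ such that every $f\in\mathcal W$ equals $a\cdot\phi$ for some $|a|\le1$. When $\kappa=2$, one can take $\phi(x)\cdot\phi(y)=2^pe^{-|x-y|_1}$.*

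(ii) *For $0<\delta\le1$, $\mathcal W$ contains a supremum-norm $\delta$-net of log-cardinality at most $C\kappa^pp\,\delta^{-2}\log(2p/\delta)$.*

(iii) *$\mathcal W$ interpolates $N\le\underline\kappa^p$ points at a level $\delta$ with $N\delta^2\ge c\,\underline\kappa^p/p^6$.*

(iv) *We have $\kappa_0\le\kappa_*\le2$. For each $\kappa'\in(1,\kappa_*)$ there are $\lambda>\kappa'$ and $\Lambda\in(1,\lambda^2)$ such that, for large $p$, $\mathcal W_p^{m,2}$ interpolates $N\le\Lambda^p$ points at a level $\delta$ with $N\delta^2\ge\lambda^p$.*

The proof is in Appendix A. Write $K(x,y)=\phi(x)\cdot\phi(y)$. Let $\mathcal H$ be the space of functions $h=a\cdot\phi$, with $\|h\|_{\mathcal H}$ the least possible $|a|$.

## 3 Parameters of interest and the estimator

We observe independent copies $(X_i,D_i,Y_i)$, $i\le n$, of $(X,D,Y)$. Here $X\in\mathcal X$, $D\in\{0,\dots,J\}$ with $J$ fixed, and $Y=Y^*(D)$. The dimension and the law may change with $n$. The distribution $F_X$ is arbitrary, and $\|\cdot\|_q$ is the $L^q(F_X)$ norm.

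Let $\mathcal L\ge0$ be a fixed convex loss that vanishes only at zero, with right derivative $\psi$. The parameters are
$$
\beta_d^*=\arg\min_\beta\mathbb E\,\mathcal L(Y^*(d)-\beta),\qquad d=0,\dots,J.
$$
Squared, check and asymmetric squared losses give means, quantiles and expectiles. Write $D_{di}=\mathbf 1(D_i=d)$ and $\pi_d^*(x)=\mathbb P(D=d\mid X=x)=L(g_d^*(x))$, where $L$ is the logistic function.

**Assumption 1.** $Y^*(d)\perp D\mid X$ for each $d$.

**Assumption 2.** $g_d^*\in B\mathcal W$ for each $d$, where $B\ge1$ is fixed and known.

Assumption 2 implies strict overlap. Set
$$
A_n=\kappa^p(\log n)^3,
$$
and divide the sample into two halves.

### 3.1 The pilot estimator

For $\delta=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$, take a smallest supremum-norm $\delta$-net $\mathcal N_\delta\subset B\mathcal W$. Let $\mathcal T_\delta$ consist of the sets $\{f-f'>3\delta\}$ with $f,f'\in\mathcal N_\delta$. For a half-sample $I$, put $N_I(T)=\sum_{i\in I}\mathbf 1_T(X_i)$. The pilot $\widehat g_d$ minimizes, over the finest net,
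$$
\Gamma(g)=\max_\delta\max_{T\in\mathcal T_\delta}\ \delta^3\Big\{\Big|\sum_{i\in I}\{D_{di}-L(g(X_i))\}\mathbf 1_T(X_i)\Big|-\frac{L'(B)\delta}{4}N_I(T)\Big\}.
$$
This is a multiscale variant of the minimum distance method of Yatracos (1985). It is designed to control the fourth moment of the error.

### 3.2 The sequentially balanced IPW estimator

Label the units of one half $t=1,2,\dots$, and let $\widehat g_d$ be the pilot from the other half. Starting from $\theta_0=0$, define
$$
\begin{aligned}
\widehat W_{dt}&=D_{dt}\big[1+e^{-\widehat g_d(X_t)}\{1+\theta_{t-1}(X_t)\}\big],\\
\theta_t&=\theta_{t-1}-A_n^{-1}(\widehat W_{dt}-1)K(X_t,\cdot).
\end{aligned}\tag{3.1}
$$
Without $\theta_{t-1}$ these are the usual IPW weights. The correction pushes each weight against the imbalance accumulated so far. For the explicit kernel of Theorem 1, $\theta_t$ is a radial basis network with $t$ hidden units, and the recursion costs $O(n^2p)$ operations.

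Repeat with the halves exchanged, and set
$$
\widehat\beta_d\in\arg\min_{\beta\in\Theta}\sum_{i=1}^n\widehat W_{di}\,\mathcal L(Y_i-\beta), \tag{3.2}
$$
where $\Theta$ is a fixed compact interval. The weights may be negative. They depend on neither the outcomes nor the loss.

## 4 Large sample properties

### 4.1 Properties of the estimator

All statements hold along every sequence of laws satisfying the assumptions with fixed constants.

**Theorem 2.** *Under Assumption 2, if $A_n=o(n)$, then $\|\widehat g_d-g_d^*\|_4^4\le CA_n/n$ with probability tending to one.*

The proof is in Appendix B. Define
$$
\mathcal E_d(x,\beta)=\mathbb E[\psi(Y^*(d)-\beta)\mid X=x],\qquad
\mathcal E_d^*=\mathcal E_d(\cdot,\beta_d^*),\qquad
\Psi_d(\beta)=\mathbb E\,\mathcal E_d(X,\beta).
$$

**Assumption 3.** For a constant $C_0$ and each $d$, the point $\beta_d^*$ lies in $\Theta$ at distance at least $1/C_0$ from its endpoints, and:

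1. $\mathbb E[\sup_{\beta\in\Theta}|\psi(Y^*(d)-\beta)|^3\mid X]\le C_0$;
2. $\mathcal E_d(x,\cdot)$ is $C_0$-Lipschitz on $\Theta$ for every $x$;
3. $|\Psi_d(\beta)+H_d(\beta-\beta_d^*)|\le C_0(\beta-\beta_d^*)^2$ on $\Theta$, for some $H_d\ge1/C_0$;
4. $\mathbb E\operatorname{Var}\{\psi(Y^*(d)-\beta_d^*)\mid X\}\ge1/C_0$.

These conditions take the place of Assumption 6 of CLMZ and are somewhat stronger. They impose no smoothness in $x$. For means, conditions 2 and 3 are automatic. For quantiles, conditions 1–3 hold if the conditional densities are bounded and the marginal density is Lipschitz and bounded below at $\beta_d^*$.

Smoothness of the outcome in $x$ enters only through
$$
b_n=\max_d\inf_{h\in\mathcal H}\Big\{\frac{A_n}{n}\|h\|_{\mathcal H}+\sqrt{\frac{A_n}{n}}\,\|\mathcal E_d^*-h\|_2\Big\}.
$$

**Theorem 3.** *Let Assumptions 1–3 hold and $A_n=o(n)$.*

(i) *$\widehat\beta_d-\beta_d^*=O_P(n^{-1/2}+b_n)$.*

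(ii) *If $b_n=o(n^{-1/2})$, then*
$$
\sqrt n(\widehat\beta_d-\beta_d^*)=\frac1{H_d\sqrt n}\sum_{i=1}^nS_{di}+o_P(1),
$$
*where*
$$
S_{di}=\frac{D_{di}}{\pi_d^*(X_i)}\{\psi(Y_i-\beta_d^*)-\mathcal E_d^*(X_i)\}+\mathcal E_d^*(X_i).
$$
*Moreover, $V^{-1/2}\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)\Rightarrow\mathcal N(0,I)$, where $V$ is the covariance matrix of $(S_{di}/H_d)_{d\le J}$.*

(iii) *If every $\mathcal E_d^*\in B\mathcal W$, then $b_n\le BA_n/n$. In that case (ii) applies whenever*
$$
\kappa^p(\log n)^3=o(\sqrt n). \tag{4.1}
$$

The proof is in Appendix C. The expansion is the one in Theorem 3 of CLMZ, and $V$ is the efficiency bound of the nonparametric model (Ai et al., 2021).

**Remark 2.** When $p=o(\sqrt{\log n})$, part (ii) needs only that $\mathcal E_d^*$ be Hölder of some fixed order $s>0$, with constant $e^{O(p)}$. To see this, mollify it as in (A.2) with width $w=e^{-\sqrt{\log n}}$. The resulting $h$ satisfies $\|\mathcal E_d^*-h\|_\infty\le e^{O(p)}w^s=o(A_n^{-1/2})$ and $\|h\|_{\mathcal H}\le\|h\|_{\mathcal W}\le(C/w)^{2p+m}=n^{o(1)}$. Since $A_n=n^{o(1)}$, it follows that $b_n=o(n^{-1/2})$.

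**Remark 3.** Our pilot requires an exhaustive search, but other pilots can be used. Suppose Assumptions 1 and 3 hold, $A_n=o(n)$, $\mathcal E_d^*\in B\mathcal W$, and $|g_d^*|,|\widehat g_d|\le B$. The conclusions of (ii) then hold for any pilot with $\|\widehat g_d-g_d^*\|_2=o_P(A_n^{-1/2})$, without Assumption 2. Under (4.1), this includes any truncated neural network estimator with the rate $o_P(n^{-1/4})$ used by CLMZ.

### 4.2 Lower bounds

Take $J=1$ and $\tau=\beta_1^*-\beta_0^*$. Let $\mathcal P(\mathcal W)$ be the set of laws satisfying Assumptions 1–3 with $\mathcal E_0^*,\mathcal E_1^*\in B\mathcal W$. We take $C_0$ sufficiently large, depending only on $\mathcal L$ and $\Theta$. Call $r_n$ a *lower rate* if, for some $c>0$,
$$
\liminf_n\ \inf_{\widehat\tau}\ \sup_{P\in\mathcal P(\mathcal W)}P(|\widehat\tau-\tau|\ge cr_n)>0,
$$
where the infimum is over all estimators.

**Theorem 4.** *The following hold for every loss of Section 3.*

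(i) *For every ball and every sequence $p=p_n$, a lower rate is*
$$
n^{-1/2}+\frac{\min\{1,\underline\kappa^p/n\}}{(\log n)^8}.
$$

(ii) *For $\mathcal W_p^{m,2}$, if $\liminf p/\log n>1/(2\log\kappa_*)$, then $n^{-1/2+c}$ is a lower rate for some $c>0$.*

(iii) *For every ball, if $p\ge13\log n$, then $(\log n)^{-2}$ is a lower rate even when $X$ is known to be uniform on $\mathcal X$.*

The proof is in Appendix D. Theorems 3 and 4 give the table in the Introduction.

For $\mathcal W_p^1$ they also give the minimax rate $\min\{1,n^{-1/2}+2^p/n\}$ up to logarithmic factors. When $A_n$ is not $o(n)$, the upper bound follows from boundedness of $\Theta$. In particular, the estimator (3.2) is efficient if
$$
p\le\tfrac12\log_2n-4\log_2\log n,
$$
and no estimator is uniformly root-$n$ consistent if
$$
p\ge\tfrac12\log_2n+9\log_2\log n.
$$

## 5 Statistical inference

The grouping method of Ibragimov and Müller (2010) gives intervals without estimating $H_d$ or $\mathcal E_d^*$. Fix $G\ge2$ and a nonzero contrast $a$. Divide the sample into $G$ groups of size $\lfloor n/G\rfloor$ and compute $a^\top\widehat{\boldsymbol\beta}$ separately in each. Let $\bar\tau$ and $s_G^2$ be the mean and sample variance of these estimates.

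The conditions of Theorem 3(ii) persist when $n$ is replaced by $\lfloor n/G\rfloor$. Under them, the group estimates are independent and asymptotically normal with a common variance. Hence
$$
\bar\tau\pm t_{G-1,1-\alpha/2}\,s_G/\sqrt G
$$
covers $a^\top\boldsymbol\beta^*$ with probability tending to $1-\alpha$. Its length is $O_P(n^{-1/2})$, and its center has the efficient expansion.

## 6 Conclusion

Mixed smoothness supports efficient estimation of general treatment effects with a number of confounders proportional to $\log n$, and no more. We have found the exact proportionality constant for mixed first and second derivatives. For $0<\epsilon<1$ we have only bracketed it. We also leave open the constant for uniform covariates, and whether a polynomial-time pilot can reach the thresholds.

## Appendix

### A Proof of Theorem 1

**Part (i).** Let $r\in\{1,2\}$. Suppose a probability measure $\nu$ on $\{0,\dots,r\}\times[0,1]$ satisfies
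$$
\|f\|_\infty^2\le\kappa\int f^{(l)}(x)^2\,d\nu(l,x)\quad\text{for all polynomials }f. \tag{A.1}
$$
Orthonormalize the monomials in the inner product defined by this integral, obtaining $e_0,e_1,\dots$. Applying (A.1) to $\sum_{j\le k}e_j(x)e_j$ gives $\sum_je_j(x)^2\le\kappa$.

Let $\phi(x)$ list all products $e_{j_1}(x_1)\cdots e_{j_p}(x_p)$, so that $|\phi(x)|^2\le\kappa^p$. A polynomial in $p$ variables equals $a\cdot\phi$ with
$$
|a|^2=\int(D^lf(x))^2\,d\nu^{\otimes p}\le\max_{l\in\{0,\dots,r\}^p}\|D^lf\|_\infty^2.
$$

For general $f\in\mathcal W$, take a smooth density $\chi$ supported in $(0,1)$ and set
$$
f_w(x)=\int f((1-w)x+wy)\prod_j\chi(y_j)\,dy. \tag{A.2}
$$
Then $f_w$ is smooth and $f_w\to f$ as $w\to0$. Also $\|D^lf_w\|_\infty\le1$ for $l\in\{0,\dots,r\}^p$, with $r=1$ for every ball and $r=2$ for $\mathcal W_p^{m,2}$. Polynomials are dense in $C^{rp}(\mathcal X)$. Thus $f$ is a pointwise limit of functions $a_k\cdot\phi$ with $\limsup|a_k|\le1$, and a weak limit point of $(a_k)$ represents $f$. It remains to find $\nu$.

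For $r=1$, choose $\nu$ so that the integral in (A.1) is
$$
\tfrac14\Big\{f(0)^2+f(1)^2+\int_0^1f^2+\int_0^1f'^2\Big\}.
$$
The identity
$$
\int_0^x(f+f')e^{y-x}dy+\int_x^1(f-f')e^{x-y}dy=2f(x)-f(0)e^{-x}-f(1)e^{x-1}
$$
gives the classical fact that this norm on $H^1[0,1]$ has reproducing kernel $2e^{-|x-y|}$. Hence (A.1) holds with $\kappa=2$. Since polynomials are dense, $\sum_je_j(x)e_j(y)=2e^{-|x-y|}$. Summing (A.1) over a family in (2.2) also shows $\kappa_*\le2$.

For $r=2$, we use Pietsch's domination theorem (Diestel, Jarchow and Tonge, 1995, Theorem 2.12). Let $u$ be a linear map from a subspace of $C(\Omega)$, with $\Omega$ compact, to a normed space. If $\sum_j\|uf_j\|^2\le\kappa\sup_\Omega\sum_jf_j^2$ for all finite families, then $\|uf\|^2\le\kappa\int f^2d\nu$ for some probability measure $\nu$ on $\Omega$. Regard a polynomial as the function $(l,x)\mapsto f^{(l)}(x)$ on $\Omega=\{0,1,2\}\times[0,1]$, and let $u$ be the inclusion into $C[0,1]$. This gives (A.1) with $\kappa=\kappa_*$.

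**Part (ii).** Members of $\mathcal W$ are $1$-Lipschitz in each coordinate. It therefore suffices to cover their restrictions to a grid of spacing at most $\delta/(4p)$, with radius $\delta/4$, and to choose one member of $\mathcal W$ from each covering ball.

The dual Sudakov inequality states that a Euclidean unit ball has $t$-entropy at most $C(\mathbb E\|Z\|/t)^2$ in any norm, where $Z$ is standard Gaussian (Ledoux and Talagrand, 1991, Section 3.3). Apply it on the span of the grid vectors $\phi(x)$, with $\|a\|=\max_x|a\cdot\phi(x)|$. The Gaussian maximal inequality gives $(\mathbb E\|Z\|)^2\le C\kappa^pp\log(2p/\delta)$, as required.

The remaining parts use the following lemma, in which the $\varepsilon_i$ are independent uniform signs.

**Lemma 1.** *Suppose points $x_i$ and functions $F_i$, $i\le N_0$, satisfy*
$$
\sum_iF_i(x_i)\ge a\sqrt{N_0},\qquad\mathbb E\Big\|\sum_i\varepsilon_iF_i\Big\|_{\mathcal W}^2\le b^2
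$$
*for some $a,b>0$. Then $\mathcal W$ interpolates $N\le N_0$ points at a level $\delta$ with $N\delta^2\ge ca^2/\{b^2\log^3(2N_0)\}$.*

*Proof.* Let $Q$ be the supremum of $N\delta^2$ over interpolated sets with $N\le N_0$. Constant functions show that $Q\ge1$.

A set is $t$-shattered if there are levels $h_i$ such that every prescription of $f(x_i)\le h_i$ or $f(x_i)\ge h_i+t$ is met by some $f\in\mathcal W$. Half-differences of functions meeting opposite prescriptions realize all sign patterns with margin $t/2$. By convexity and separation, the set is then interpolated at level $t/4$. Thus the largest $t$-shattered subset of $\{x_i\}$ has size $v(t)\le16Q/t^2$.

Mendelson and Vershynin (2003, Theorem 1) prove that a class bounded by one has $L^2$ entropy at most $Cv(ct)\log(2/t)$ at radius $t<1$, under any probability measure. Use the empirical measure of the $x_i$. Dudley's chaining bound, stopped at radius $N_0^{-1/2}$, gives
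$$
\mathbb E\,Z^2\le CN_0Q\log^3(2N_0),\qquad Z=\sup_{f\in\mathcal W}\sum_i\varepsilon_if(x_i).
$$
With $F=\sum_i\varepsilon_iF_i$, we also have $a\sqrt{N_0}\le\mathbb E\sum_i\varepsilon_iF(x_i)\le b(\mathbb EZ^2)^{1/2}$. Combining the two bounds proves the lemma. ∎

**Part (iii).** For an integer $k\ge1$, let $\varrho\in(0,1)$ solve $2k^2(1-\varrho)^2=1+\varrho^2$. For $z\in\{0,\dots,k\}$, let $\ell_z$ be the piecewise linear function with nodal values $\ell_z(i/k)=\varrho^{|i-z|}$. Its values and slopes are bounded by one.

Draw $z$ with weight $1$ at interior indices and weight $(1-\varrho^2)^{-1}$ at each endpoint. The total weight is $k+(1+\varrho^2)/(1-\varrho^2)$. The endpoint weights complete the geometric series, so the weighted sums of squared nodal values and of squared slopes are
$$
\sum_{j\in\mathbb Z}\varrho^{2|j|}=\frac{1+\varrho^2}{1-\varrho^2},\qquad
\frac{2k^2(1-\varrho)^2}{1-\varrho^2}=\frac{1+\varrho^2}{1-\varrho^2}.
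$$
Every nodal value and every slope therefore has second moment $1/\lambda_k$, where
$$
\lambda_k=1+k\frac{1-\varrho^2}{1+\varrho^2}=1+\sqrt{1-\frac1{4k^2}}.
$$

Let $N_0=\lfloor\lambda_k^p\rfloor$ and draw independent $z_{ij}$, $i\le N_0$, $j\le p$. Put $F_i(y)=\prod_j\ell_{z_{ij}}(y_j)$ and $x_i=(z_{ij}/k)_j$, so that $F_i(x_i)=1$.

The function $F=\sum_i\varepsilon_iF_i$ is multi-affine on each grid cell. Its $\mathcal W_p^1$ norm is thus the maximum of $|\xi F|$ over $(2k+1)^p$ functionals $\xi$, each taking a nodal value or a slope in every coordinate. Each $\xi F$ is a sum of $N_0$ independent symmetric terms, bounded by one and with variance $\lambda_k^{-p}$. Hence $\mathbb Ee^{\pm\xi F}\le e$, and
$$
\mathbb E\|F\|_{\mathcal W_p^1}^2\le Cp^2\log^2(2k+1)\le Cp^3\qquad\text{for }k\le\lceil\sqrt p\rceil.
$$
Fix values $z_{ij}$ for which this holds conditionally. Lemma 1 with $a=\sqrt{N_0}$ gives $N\delta^2\ge c\lambda_k^p/p^6$.

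For $\mathcal W_p^1$, take $k=\lceil\sqrt p\rceil$. Then $\lambda_k^p\ge2^p(1-1/(8p))^p\ge\frac78\,2^p$. For the other balls, take $k=1$. Then $\lambda_1=\kappa_0$ and $F$ is globally multi-affine, so its norm is the same in every ball.

**Part (iv).** The family $\sqrt{\kappa_0/2}\,(\ell_0,\ell_1)$ with $k=1$ shows that $\kappa_*\ge\kappa_0$. Fix a family $\mathbf f=(f_j)$ in (2.2) whose value $\kappa''$ satisfies $\kappa''>\kappa'$ and $\kappa''\ge\kappa_0$. Constants may now depend on this family.

After changing signs, choose $z_j$ with $f_j(z_j)=\|f_j\|_\infty$. Let $\mu$ put mass $\mu_j=f_j(z_j)^2/\kappa''$ at $z_j$. The matrix $(\sqrt{\mu_i}f_j(z_i))_{ij}$ has trace $\sqrt{\kappa''}$. Its singular values $s_0\ge s_1\ge\cdots$ therefore have sum
$$
\sigma\ge\sqrt{\kappa''}>1.366.
$$

We first show that the entropy $\eta$ of the probability vector $(s_k/\sigma)$ satisfies
$$
\eta<4\log\sigma. \tag{A.3}
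$$
The value $s_k$ is at most the uniform distance of the curve $\mathbf f$ from any subspace of dimension $k$. Since $|\mathbf f''|\le1$, interpolation at two Chebyshev nodes gives $s_2\le1/16$. Piecewise linear interpolation at $k$ equally spaced nodes gives $s_k\le1/\{8(k-1)^2\}$ for $k\ge3$.

The function $\varphi(s)=s\log(1/s)$ is concave, with its maximum at $1/e$. Using $\sum_{j\ge2}j^{-2}<0.645$ and $\sum_{j\ge2}j^{-2}\log j<0.94$, we obtain
$$
\sum_{k\ge2}s_k<0.144,\qquad
\sum_{k\ge2}\varphi(s_k)\le\frac{\log16}{16}+\sum_{j\ge2}\frac{\log(8j^2)}{8j^2}<0.58.
$$
Thus $s_0+s_1>1.22$ and $\varphi(s_0)+\varphi(s_1)\le2\varphi(0.61)<0.61$. Consequently
$$
\sigma\eta-\sigma\log\sigma=\sum_k\varphi(s_k)<1.19<1.27<3\sigma\log\sigma,
$$
which proves (A.3).

An orthogonal rotation of the family preserves the constraints in (2.2) and makes its members orthogonal in $L^2(\mu)$, with norms $s_k$. Discard those of norm zero. Choose integers $p_k=ps_k/\sigma+O(1)$ with sum $p$. Form all products $\prod_jf_{k_j}(y_j)$ in which each index $k$ occurs $p_k$ times, and call them $F_1,\dots,F_{N_0}$. They are orthogonal in $L^2(\mu^{\otimes p})$ with a common norm $s$, and
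$$
N_0=e^{p\eta+O(\log p)},\qquad s=\sigma^pe^{-p\eta+O(1)}.
$$

For independent points $x_i\sim\mu^{\otimes p}$, orthogonality gives $\mathbb E\det(F_j(x_i))^2=N_0!\,s^{2N_0}$. Fix points attaining at least this value. By the arithmetic–geometric mean inequality, the singular values of $(F_j(x_i))$ sum to at least $N_0s\sqrt{N_0/e}$. An orthogonal rotation of the $F_j$ makes the trace equal to that sum. Hence the first condition of Lemma 1 holds with $a=N_0s/\sqrt e\ge\sigma^pp^{-C}$ for large $p$.

For the second condition, $\|F\|_{\mathcal W_p^{m,2}}\le\max\|D^{\alpha+l}F\|_\infty$, where $|\alpha|_1\le m$ and $l\in\{0,1,2\}^p$. At most $m$ coordinates are differentiated more than twice, so
$$
\sum_i(D^{\alpha+l}F_i(y))^2\le\prod_j|\mathbf f^{(\alpha_j+l_j)}(y_j)|^2\le C.
$$
There are at most $3^p(p+1)^m$ such derivatives. Each has bounded degree in each variable. By Markov's polynomial inequality, its supremum is at most twice its maximum on a fixed grid of $(Cp)^p$ points. The sub-Gaussian maximal inequality gives $b^2\le Cp\log(2p)$.

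Lemma 1 now yields $N\le e^{p\eta}p^C$ and $N\delta^2\ge\sigma^{2p}p^{-C}$. By (A.3), we may take $\lambda$ slightly below $\sigma^2$ and $\Lambda$ slightly above $e^\eta$. ∎

### B Proof of Theorem 2

Drop the index $d$. Put $\Delta=g^*-\widehat g$, $\ell=L'(B)$ and $E_n=\kappa^p(\log n)^2$. Since $A_n=o(n)$, we have $p\le C\log n$. Theorem 1(ii) then gives $\log|\mathcal T_\delta|\le CE_n/\delta^2$ at every scale used.

Given the covariates, Hoeffding's inequality shows that, for $x>0$,
$$
\mathbb P\Big(\Big|\sum_{i\in I}\{D_{di}-\pi^*(X_i)\}\mathbf 1_T(X_i)\Big|>\frac{\ell\delta}4N_I(T)+x\Big)\le2e^{-2\ell\delta x}.
$$
Also $\mathbb Ee^{-N_I(T)}\le e^{-|I|F_X(T)/2}$. Take $x=CE_n/\delta^3$ and apply union bounds. With probability tending to one,
$$
\Gamma(g^*)\le CE_n,\qquad |I|F_X(T)\le2N_I(T)+CE_n/\delta^2\quad\text{for all }\delta,\ T\in\mathcal T_\delta. \tag{B.1}
$$
The finest net contains a function within $1/n$ of $g^*$, so $\Gamma(\widehat g)\le\Gamma(g^*)+1$.

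Fix $\delta$, and choose $f,f'\in\mathcal N_\delta$ within $\delta$ of $g^*$ and $\widehat g$, respectively. The set $T=\{f-f'>3\delta\}$ satisfies
$$
\{\Delta>5\delta\}\subseteq T\subseteq\{\Delta>\delta\}.
$$
On the event (B.1),
$$
\ell\delta N_I(T)\le\sum_{i\in I}\{L(g^*(X_i))-L(\widehat g(X_i))\}\mathbf 1_T(X_i)\le\frac{\ell\delta}2N_I(T)+\frac{CE_n}{\delta^3}.
$$
Thus $N_I(T)\le CE_n/\delta^4$. Using (B.1) and repeating the argument for $-\Delta$ gives
$$
F_X(|\Delta|>5\delta)\le\frac{CE_n}{n\delta^4}.
$$
There are $O(\log n)$ scales, so
$$
\|\Delta\|_4^4\le(2B)^4F_X(|\Delta|>5)+\sum_\delta(10\delta)^4F_X(|\Delta|>5\delta)+(5/n)^4\le CA_n/n.\qquad∎
$$

### C Proof of Theorem 3

Fix $d$ and omit it where possible. Write
$$
W_i=\frac{D_{di}}{\pi^*(X_i)},\qquad u=1-e^{\widehat g-g^*},\qquad
\rho_n(f)=\inf_{h\in\mathcal H}\{\sqrt{A_n}\|h\|_{\mathcal H}+\sqrt n\|f-h\|_2\}.
$$

#### C.1 Key lemmas

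**Lemma 2.** *Consider (3.1) on one half-sample, conditionally on the other half. Suppose $|g^*|,|\widehat g|\le B$. For large $n$ and every bounded measurable $f$,*
$$
\mathbb E\Big\{\sum_t(\widehat W_t-1)f(X_t)\Big\}^2\le C\{1+\rho_n(u)^2\}\rho_n(f)^2, \tag{C.1}
$$
$$
\frac1n\sum_t\mathbb E(\widehat W_t-W_t)^2\le C\{\|u\|_2^2+(\log n)^{-3}\}. \tag{C.2}
$$

*Proof.* Put $\xi_t=\widehat W_t-1$, $\gamma=1/A_n$ and $M=\kappa^p$, so that $\gamma M=(\log n)^{-3}$. Use the inner product
$$
\langle f,h\rangle=\int\pi^*e^{-\widehat g}fh\,dF_X.
$$
Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$, with constants depending only on $B$. Directly from (3.1),
$$
\widehat W_t-W_t=D_{dt}e^{-\widehat g(X_t)}(u+\theta_{t-1})(X_t). \tag{C.3}
$$
If $\mathcal F_t$ denotes the history through unit $t$, it follows that
$$
\mathbb E[\xi_tf(X_t)\mid\mathcal F_{t-1}]=\langle u+\theta_{t-1},f\rangle,\qquad
\xi_t^2\le C\{1+\theta_{t-1}(X_t)^2\}. \tag{C.4}
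$$

*Step 1: a norm adapted to the recursion.* Let $\Phi a=a\cdot\phi$ and $\Sigma=\Phi\Phi^*$, so that $\Sigma f(x)=\langle K(x,\cdot),f\rangle$. Since $\|\Sigma\|\le CM$, the operator $R=I-\gamma\Sigma$ satisfies $0\preceq R\preceq I$ for large $n$. Define
$$
[f]^2=\sum_{s=0}^{n-1}\langle f,R^sf\rangle.
$$
Then $[f]\le\sqrt n\|f\|$. Moreover,
$$
\gamma\sum_{s<n}\Phi^*R^s\Phi=I-(I-\gamma\Phi^*\Phi)^n\preceq I,
$$
so $[h]\le\gamma^{-1/2}\|h\|_{\mathcal H}$. Consequently $[f]\le C\rho_n(f)$ and $[K(x,\cdot)]^2\le M/\gamma$.

*Step 2: an exact decomposition.* Fix a time $k$, and let $f_t=R^{k-t}f$. Since $\gamma\Sigma f_t=f_t-f_{t-1}$,
$$
\sum_{t\le k}\langle\theta_{t-1},f_t\rangle
=-\sum_{s<t\le k}\xi_s(f_t-f_{t-1})(X_s)
=-\sum_{s\le k}\xi_s(f-f_s)(X_s).
$$
Rearranging gives
$$
\sum_{t\le k}\xi_tf(X_t)=\sum_{t\le k}\langle u,f_t\rangle+\sum_{t\le k}\big\{\xi_tf_t(X_t)-\langle u+\theta_{t-1},f_t\rangle\big\}.
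$$
The first sum is deterministic, and its absolute value is at most $[u][f]$ by Cauchy–Schwarz. The second is a sum of martingale differences, by (C.4).

Let $v=\sup_{t,x}\mathbb E\theta_t(x)^2$, which is finite because each iterate is bounded. Since $X_t$ is independent of $\theta_{t-1}$, the second sum has variance at most $C(1+v)\sum_t\|f_t\|^2$. Also $\sum_t\|f_t\|^2\le[f]^2$, because $R^{2s}\preceq R^s$. Therefore
$$
\mathbb E\Big\{\sum_{t\le k}\xi_tf(X_t)\Big\}^2\le\{[u]^2+C(1+v)\}[f]^2. \tag{C.5}
$$
Taking $f=K(x,\cdot)$ gives $v\le\gamma M\{[u]^2+C(1+v)\}$. Hence $v\le1+[u]^2$ for large $n$. Substituting in (C.5) proves (C.1).

*Step 3: consistency of the weights.* Let $\vartheta_t=-\gamma\sum_{s\le t}\xi_s\phi(X_s)$, so that $\theta_t=\vartheta_t\cdot\phi$. Then
$$
|\vartheta_t|^2\le|\vartheta_{t-1}|^2-2\gamma\xi_t\theta_{t-1}(X_t)+\gamma^2M\xi_t^2.
$$
Take expectations and sum over the $k$ units of the half-sample. Using (C.4) and $2\langle u+\theta,\theta\rangle\ge\|\theta\|^2-\|u\|^2$, we get
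$$
(1-C\gamma M)\sum_{t\le k}\mathbb E\|\theta_{t-1}\|^2\le k(\|u\|^2+C\gamma M).
$$
Together with (C.3), this proves (C.2). ∎

The next bound is standard, and we include its short proof.

**Lemma 3.** *If $U_i(\beta)$ are independent random monotone functions on an interval and $|U_i|\le F_i$, then*
$$
\mathbb E\sup_\beta\Big|\sum_i\{U_i(\beta)-\mathbb EU_i(\beta)\}\Big|\le C\Big(\sum_i\mathbb EF_i^2\Big)^{1/2}.
$$

*Proof.* Choose signs that make each $\pm U_i$ increasing. The squared Euclidean distance between $U(\beta)$ and $U(\beta')$ is at most the increment of $2\sum_i\pm F_iU_i$ between these points. That monotone function has range of length at most $4|F|^2$. The vectors $U(\beta)$ can thus be covered by $1+4/t^2$ balls of radius $t|F|$. Symmetrization and Dudley's bound finish the proof. ∎

#### C.2 Completion of the proof

Let $\Delta=g^*-\widehat g$. We have $\|\Delta\|_{\mathcal H}\le2B$ and $|u-\Delta|\le C\Delta^2$. By Theorem 2, with probability tending to one in each half,
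$$
\rho_n(u)\le2B\sqrt{A_n}+C\sqrt n\|\Delta\|_4^2\le C\sqrt{A_n},\qquad\|u\|_2\le C(A_n/n)^{1/4}.
$$
With $a_i=\widehat W_i-W_i$, Lemma 2 gives
$$
Z_0:=\frac1n\sum_i(\widehat W_i-1)\mathcal E^*(X_i)=O_P(b_n),\qquad\frac1n\sum_ia_i^2=o_P(1). \tag{C.6}
$$

Write $\psi_i(\beta)=\psi(Y_i^*(d)-\beta)$, $\widehat\Psi(\beta)=n^{-1}\sum_i\widehat W_i\psi_i(\beta)$ and $\bar S=n^{-1}\sum_iS_i$. The criterion in (3.2), divided by $n$, is an integral of $-\widehat\Psi$. We have
$$
\widehat\Psi(\beta)=\bar S+\Psi(\beta)+Z_0+Z_1(\beta)+Z_2(\beta)+Z_3(\beta), \tag{C.7}
$$
where
$$
\begin{aligned}
Z_1(\beta)&=n^{-1}\textstyle\sum_iW_i\{\psi_i(\beta)-\psi_i(\beta^*)\}-\Psi(\beta),\\
Z_2(\beta)&=n^{-1}\textstyle\sum_ia_i\{\psi_i(\beta)-\mathcal E(X_i,\beta)\},\\
Z_3(\beta)&=n^{-1}\textstyle\sum_ia_i\{\mathcal E(X_i,\beta)-\mathcal E^*(X_i)\}.
\end{aligned}
$$

Lemma 3 gives $\sup_\Theta|Z_1|=O_P(n^{-1/2})$. On $|\beta-\beta^*|\le t$, the summands have envelope $CU_i$, where $U_i=\psi_i(\beta^*-t)-\psi_i(\beta^*+t)$. Assumption 3 gives $\mathbb EU_i\le Ct$ and $\mathbb EU_i^3\le C$, hence $\mathbb EU_i^2\le C\sqrt t$. So $Z_1=o_P(n^{-1/2})$ uniformly on shrinking neighborhoods of $\beta^*$.

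The $a_i$ depend only on treatments and covariates. Conditioning on these and applying Assumption 1, Lemma 3 and (C.6) gives $\sup_\Theta|Z_2|=o_P(n^{-1/2})$. The Lipschitz condition and (C.6) give $|Z_3(\beta)|\le o_P(1)|\beta-\beta^*|$ uniformly.

Monotonicity of $\Psi$, its local expansion and boundedness of $\Theta$ imply
$$
-\operatorname{sgn}(\beta-\beta^*)\Psi(\beta)\ge c|\beta-\beta^*|\quad\text{on }\Theta.
$$
Since $\widehat\beta$ is a minimizer,
$$
0\ge-\int_{\beta^*}^{\widehat\beta}\widehat\Psi\ge\{c/2-o_P(1)\}(\widehat\beta-\beta^*)^2-O_P(n^{-1/2}+b_n)|\widehat\beta-\beta^*|.
$$
This proves (i).

For (ii), put $\widetilde\beta=\beta^*+\bar S/H$, which lies in $\Theta$ with probability tending to one. Both $\widehat\beta$ and $\widetilde\beta$ are within $O_P(n^{-1/2})$ of $\beta^*$. Between them, (C.7) gives $\widehat\Psi(\beta)=-H(\beta-\widetilde\beta)+o_P(n^{-1/2})$ uniformly. Thus
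$$
0\ge-\int_{\widetilde\beta}^{\widehat\beta}\widehat\Psi=\frac H2(\widehat\beta-\widetilde\beta)^2+o_P(n^{-1}),
$$
which is the stated expansion. The score vector is centered, has bounded third moments, and has covariance at least $I/C_0$. Also $1/C_0\le H_d\le C_0$. Lyapunov's theorem gives the normal limit.

Part (iii) follows by taking $h=\mathcal E_d^*$ and using Theorem 1(i).

Finally, in the setting of Remark 3, $\rho_n(u)\le\sqrt n\|u\|_2=o_P(\sqrt{n/A_n})$ and $\rho_n(\mathcal E^*)\le B\sqrt{A_n}$. Lemma 2 then gives (C.6) with $Z_0=o_P(n^{-1/2})$, and the rest of the proof is unchanged. ∎

### D Proof of Theorem 4

#### D.1 A submodel for each loss

Translate the outcomes so that zero is the midpoint of $\Theta$. The function $\psi$ is negative to the left of zero and positive to the right. We can therefore choose a smooth compactly supported density $f_0$ with $f_0(0)>0$ and $\int\psi f_0=0$. Choose also a smooth strictly increasing $\zeta$ with $|\zeta|\le1$ and $\int\zeta f_0=0$.

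Given $(F_X,g,v)$, let $D,Y^*(0),Y^*(1)$ be conditionally independent given $X$, with
$$
\mathbb P(D=1\mid X)=L(g(X)),\qquad Y^*(0)\mid X\sim f_0,\qquad Y^*(1)\mid X\sim f_0\{1+v(X)\zeta\}.
$$
Then $\beta_0^*=0$, $\mathcal E_0^*=0$, and $\mathcal E_1(x,\beta)=a_0(\beta)+v(x)a_1(\beta)$ for smooth functions $a_0,a_1$. These satisfy
$$
a_0(0)=0,\qquad a_0'(0)=-\int f_0\,d\psi<0,\qquad a_1(0)=\int\psi\{\zeta-\zeta(0)\}f_0>0.
$$

Put $\bar v=\int v\,dF_X$. By the implicit function theorem, for small $\bar v$,
$$
\operatorname{sgn}\tau=\operatorname{sgn}\bar v,\qquad c|\bar v|\le|\tau|\le C|\bar v|,\qquad\mathcal E_1^*=a_1(\tau)(v-\bar v). \tag{D.1}
$$
Hence there is $c_1\in(0,1/2)$ such that the law belongs to $\mathcal P(\mathcal W)$ whenever $g\in\mathcal W$ and $v\in c_1\mathcal W$. Assumption 3 holds because the outcomes are bounded, $a_0$ and $a_1$ are smooth, and the conditional densities are at least $f_0/2$.

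Taking $g=0$ and $v\equiv\pm c/\sqrt n$ gives two samples with bounded Kullback–Leibler divergence. So $n^{-1/2}$ is always a lower rate.

For the other bounds we construct two priors whose data mixtures have total variation distance $o(1)$. Under the respective priors, with probability $1-o(1)$, the law will lie in the submodel and satisfy $\pm\bar v\ge cr_n$. By (D.1), $r_n$ is then a lower rate, since otherwise the sign of an estimator would distinguish the mixtures.

#### D.2 Parts (i) and (ii)

**Lemma 4.** *If $\mathcal W$ interpolates $N+1\le n$ points at level $\delta$, and $N\delta^2/(\log n)^4\to\infty$, then $N\delta^2/\{n(\log n)^2\}$ is a lower rate.*

*Proof.* Let $q=\lceil\log n\rceil$. Markov's inequality states that $\|P'\|_\infty\le2q^2\|P\|_\infty$ on $[0,1]$ for polynomials of degree at most $q$. The function $z$ thus has uniform distance at least $1/(2q^2)$ from the span of $z^2,\dots,z^q$. Hahn–Banach duality gives a signed measure of total variation one that witnesses this distance. Equivalently, there are a random variable $z\in[0,1]$ and a sign $\omega(z)$ with
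$$
\mathbb E[\omega(z)z]\ge\frac1{2q^2},\qquad\mathbb E[\omega(z)z^k]=0\quad(2\le k\le q). \tag{D.2}
$$

Call the interpolated points $x_0,\dots,x_N$. For $j\ge1$, draw independent copies $z_j$ of $z$ and independent uniform signs $s_j$. Under the two priors set $s_j'=\mp\omega(z_j)s_j$. Give $x_0$ mass proportional to $2n$, and $x_j$ mass proportional to $z_j$. With $\eta=c_1\delta/4$, prescribe
$$
L(g(x_j))=\frac{1+\eta s_j}2,\qquad v(x_j)=\frac{\eta s_j'}{1+\eta s_j},\qquad g(x_0)=v(x_0)=0.
$$
Interpolation extends these values to $g\in\mathcal W$ and $v\in c_1\mathcal W$.

*Separation.* We have $\mathbb E[v(x_j)\mid z_j]=\pm\omega(z_j)\eta^2/(1-\eta^2)$. So $\pm\sum_jz_jv(x_j)$ has mean at least $N\eta^2/(2q^2)$ and variance at most $4N\eta^2$. The total unnormalized mass is at most $3n$. By Chebyshev's inequality,
$$
\pm\bar v\ge\frac{N\eta^2}{12nq^2}
$$
with probability tending to one.

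*Indistinguishability.* Consider independent Poisson numbers of observations, with mean $2n$ at $x_0$ and mean $z_j$ at $x_j$. With probability $1-o(1)$ there are at least $n$ observations. A randomly ordered subsample of size $n$ then has the required law. It therefore suffices to compare the Poisson mixtures.

At $x_j$, the density of $(D,Y)$ is $\frac12f_0(1-\eta s_j)$ on $\{D=0\}$ and $\frac12f_0(1+\eta s_j+\eta s_j'\zeta)$ on $\{D=1\}$. Let $Q_k^\pm$ be the law of $k$ such observations, averaged over $s_j$, when $s_j'=\pm s_j$. The density is affine in the signs, so $Q_k^+=Q_k^-$ for $k\le1$.

On the event that the count is $k$, the two mixtures differ by
$$
\mathbb E[\omega(z)e^{-z}z^k/k!]\,(Q_k^--Q_k^+).
$$
Expand $e^{-z}$ and use (D.2). The total variation distance at one point is at most
$$
\sum_{k+l>q}\frac1{k!\,l!}=\sum_{r>q}\frac{2^r}{r!}=o(1/n).
$$
The data at different points are independent under each mixture, so the overall distance is $o(1)$. ∎

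For part (i), we need only consider those $n$ for which the second term exceeds $n^{-1/2}$. Apply Theorem 1(iii) to the first $\min\{p,\lfloor\log n/\log\underline\kappa\rfloor\}$ coordinates. This gives $N\le n$ and
$$
N\delta^2\ge\frac{c\min\{n,\underline\kappa^p\}}{(\log n)^6}\ge c\sqrt n.
$$
Lemma 4, with one of these points serving as $x_0$, proves the claim.

For part (ii), choose $\kappa'\in(1,\kappa_*)$ with $\liminf p/\log n>1/(2\log\kappa')$, and take $\lambda,\Lambda$ from Theorem 1(iv). Since $\Lambda<\lambda^2$, there is $c'$ with
$$
\frac1{2\log\lambda}<c'<\min\Big\{\frac1{\log\Lambda},\ \liminf\frac p{\log n}\Big\}.
$$
Using $\lfloor c'\log n\rfloor$ coordinates gives $N\le n$ and $N\delta^2\ge cn^{c'\log\lambda}$. The exponent exceeds $1/2$, so Lemma 4 proves the claim.

#### D.3 Part (iii)

We may take $p=\lceil13\log n\rceil$. With independent standard normal coefficients $Z_S$, let
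$$
G(x)=\sum_SZ_S\prod_{j\in S}\sin x_j\prod_{j\notin S}\cos x_j.
$$
Its covariance is $\prod_j\cos(x_j-y_j)$. Every partial derivative of $G$ is a translate of $G$. Hence $\|G\|_{\mathcal W}\le\sup_{\mathbb R^p}|G|$, and this supremum is at most twice the maximum over a grid of spacing at most $1/p$ on $[0,2\pi]^p$. A Gaussian union bound shows that it is at most $p$ with probability $1-o(1)$.

Let $\bar G$ be $G$ truncated to $[-p,p]$, and let $\bar Z$ be a standard normal variable truncated in the same way. For $\eta=c/p$ with $c$ small, use the priors
$$
g=\eta\bar G,\qquad v=\pm(\mu-\eta\bar G),\qquad\mu=2\,\mathbb E[\eta\bar ZL(\eta\bar Z)]\asymp\eta^2.
$$
With probability $1-o(1)$, truncation has no effect and the law lies in the submodel.

For independent uniform $U,U'$ on $[0,1]$,
$$
\mathbb E\cos^2(U-U')=\frac{1+\sin^21}{2}<0.855.
$$
Thus $\int_{\mathcal X}G$ has variance at most $0.855^{p/2}$, and $\bar v=\pm\mu\{1+o_P(1)\}$.

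If the $G(X_i)$ were independent standard normals given the covariates, the two data mixtures would coincide, because $\mathbb E[L(\eta\bar Z)(\mu-\eta\bar Z)]=0$. Their actual conditional covariance matrix $\Omega$ satisfies
$$
\mathbb E\|\Omega-I\|_F^2\le n^2\,0.855^p\to0.
$$
The Gaussian Kullback–Leibler formula and Pinsker's inequality show that replacing $\Omega$ by $I$ changes each mixture by $o(1)$ in total variation. Since $\mu\asymp(\log n)^{-2}$, the claim follows. ∎
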